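\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Dynamic Low-Rank\\ Fast Gaussian Transform Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{fast Gaussian transform} (FGT) approximates the sum $\sum_i q_i e^{-\|t-s_i\|_2^2/\delta}$ within $\eps$ without visiting every source $s_i$. Huang, Song, Weinstein, Yin, Zhang and Zhang made it dynamic: if the sources lie in a possibly changing $w$-dimensional subspace, then insertions, deletions and queries take $\log^{O(w)}(\|q\|_1/\eps)$ time.

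We give a short, self-contained proof of their theorem, including its extension to other fast-decaying kernels. The analytic part is one line of elementary inequalities. The data structure records each source once, and it never translates an expansion, changes a source's coordinates, or rebuilds. The time bounds hold in the worst case, however the subspace and the total charge vary.
\end{abstract}

\section{Introduction}

The fast multipole method of Greengard and Rokhlin \cite{GR87} evaluates a sum of many interactions by replacing each cluster of sources with a short series. Its counterpart for the Gaussian kernel is the FGT of Greengard and Strain \cite{GS91}. For sources $s_1,\dots,s_N\in\R^d$ with charges $q_1,\dots,q_N\in\R$, it approximates
\[
G(t)=\sum_{i=1}^N q_i\,\K(s_i,t),\qquad \K(s,t)=e^{-\|s-t\|_2^2/\delta}.
\]
One value of $G$ is a \emph{kernel density estimation} (KDE) query. The values at all sources form the matrix-vector product $\K q$, a basic step in kernel methods.

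Huang et al.\ \cite{HSW+22} allowed sources to be inserted and deleted, and replaced $d$ in the exponent of the running time by the rank of the data. They keep Hermite expansions on source boxes and translate them into Taylor expansions on target boxes. Further procedures rebuild the structure when the total charge grows and lift every box when the rank grows. We ask how much of this is needed.

\begin{center}
\emph{Can the dynamic low-rank FGT be obtained from a single series,\\ with no stored coefficient ever converted or recomputed?}
\end{center}

\subsection{Main Result}

We show that it can, and so obtain a new proof of the main theorem of \cite{HSW+22}.

\begin{theorem}[Dynamic low-rank FGT, informal version of Theorem~\ref{thm:main}]
Suppose that at each moment the sources lie in some $w$-dimensional subspace of $\R^d$. A deterministic data structure performs each of the following in $\log^{O(w)}(\|q\|_1/\eps)$ time, apart from linear algebra on the input point.
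\begin{itemize}
\item \textsc{Insert/Delete}: add or remove a source and its charge. The subspace may change.
\item \textsc{KDE-Query}$(t)$: return a number within $\eps$ of $G(t)$.
\end{itemize}
\end{theorem}

The formal version also covers preprocessing, matrix-vector products and general kernels. It thus contains Theorems 1.1, B.5, F.2 and F.5 of \cite{HSW+22}. The proof there treats a subspace that is fixed or growing. Here the subspace may move freely, so the sources inserted over time may together span $\R^d$.

\paragraph{Remark on What Is Simplified} The two proofs compare as follows.
\begin{center}
\small
\begin{tabular}{p{0.15\textwidth}p{0.40\textwidth}p{0.35\textwidth}}
\hline
 & \cite{HSW+22} & This paper\\
\hline
Stored data & Hermite and Taylor coefficients, linked by a translation formula & Moments, in the source's own box\\
Error bound & Cram\'er's inequality and Lemmas E.2, E.4, E.5, F.3, F.4 & The single line \eqref{eq:key}\\
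Charge grows & Rebuild and amortize & Open an empty table\\
Rank grows & Lift the coefficients of every box & Start a new group of sources\\
\hline
\end{tabular}
\end{center}

\paragraph{Notations} Logarithms are in base $2$, and $\|\cdot\|$ is the Euclidean norm. For a vector $\alpha$ of nonnegative integers, $|\alpha|=\sum_j\alpha_j$, $\alpha!=\prod_j\alpha_j!$ and $h^\alpha=\prod_j h_j^{\alpha_j}$. We write
\[
Q=\|q\|_1,\qquad L=\log(4+Q/\eps)\ge 2,
\]
where $q$ lists the charges of the sources currently present.

\subsection{Related Work}

\paragraph{Simpler Static Transforms} The series we use is that of the improved FGT of Yang, Duraiswami, Gumerov and Davis \cite{YDGD03}. Raykar et al.\ \cite{RYDG05} bounded its error pointwise and let the truncation order depend on the position of the source. The shortest account of the static FGT that we know is by Backurs, Indyk, Musco and Wagner \cite[Appendix A]{BIMW21}. It already avoids Hermite polynomials, using a grid, a volume argument and a truncated exponential series. Wagner, Naamad and Mishra \cite{WNM23} write the FGT as an inner product of sparse vectors.

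These summaries are sums over the sources. They can therefore be updated once the coordinates and the precision are fixed, and we claim no novelty for that. The theorem fixes neither. Our contribution is to handle both by two short rules (Sections~\ref{sec:dyn} and~\ref{sec:sub}), the first of which also serves as the whole truncation analysis.

\paragraph{Dynamic Data Structures} The logarithmic method of Bentley and Saxe \cite{BS80} also splits the data into groups and adds up their answers. It rebuilds groups periodically, whereas our sources never move. Hashing gives dynamic KDE in high dimension \cite{LMS25}, at a cost polynomial in $1/\eps$.

\section{Technical Overview}

Section~\ref{sec:static} describes the expansion, Section~\ref{sec:dyn} the choice of precision, and Section~\ref{sec:sub} the choice of coordinates.

\subsection{One Expansion}\label{sec:static}

In orthonormal coordinates for the subspace, round a source to its nearest integer point $c$, and let $h$ be the remainder. The series for $\exp$ splits the kernel into \emph{levels} $\langle\phi_k(h),\psi_k(c,t)\rangle$, where level $k\ge1$ has absolute value at most $4^{-k}$. A table $T_k$ stores, for each $c$, the sum of $q_i\phi_k(h_i)$ over the sources rounded to $c$. An update changes one entry per table. A query reads the entries near $t$.

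\subsection{Dynamization}\label{sec:dyn}

For $k\ge1$ we keep $T_k$ only while $Q>2^{k-1}\eps$. When $Q$ crosses this threshold, $T_k$ starts \emph{empty}, and the older sources are never added to it. Their absolute charges sum to at most $2^{k-1}\eps$, since they were all present while $Q$ was under the threshold. Everything missing from all the tables therefore contributes at most $\sum_{k\ge1}2^{k-1}\eps\cdot4^{-k}=\eps/2$.

\subsection{Handling a Changing Subspace}\label{sec:sub}

Different sources may use different coordinates. We keep the sources in groups, each with a fixed orthonormal basis. A new source joins the oldest group whose members, together with those of all older groups, span a space containing it. If there is none, it starts a new group. These spans form a strictly increasing chain, so there are at most $w+1$ groups.

\section{Conclusion and Future Directions}

The dynamic low-rank FGT follows from a geometric series and a chain of subspaces. Like \cite{HSW+22}, we use exact real arithmetic, and a numerically stable version for data that is only close to low rank would be useful. Also, our $w$ is the largest rank reached so far. We do not know whether it can be replaced by the current rank in worst-case bounds.

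\appendix
\section*{Appendix}

\textbf{Roadmap.} Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:result} states the theorem. Section~\ref{sec:alg} gives the data structure. Section~\ref{sec:analysis} proves the theorem from two lemmas, which are proved from scratch in Sections~\ref{sec:error} and~\ref{sec:frames}.

\section{Preliminaries}\label{sec:prelim}

We count operations on real numbers, including rounding, square roots and $\exp$. A dictionary is created or discarded in constant time, and an access costs the length of its key and value. This follows \cite{HSW+22}, who do not charge for locating a box or a stored source. Balanced search trees can be used instead, erasing an entry when its last source leaves. The structure then remains deterministic, and the worst-case times gain a factor $O(\log N)$.

A \emph{frame} is a matrix $U\in\R^{d\times r}$ with orthonormal columns. By rounding $U^\top s$, we write any $s$ in its column space as
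\[
s=U(c+h),\qquad c\in\Z^r,\quad h\in[-\tfrac12,\tfrac12]^r.
\]
We call $c$ the \emph{box} of $s$ and $h$ its \emph{offset}.

\section{Our Result}\label{sec:result}

\subsection{Properties of the Kernel}

For the Gaussian kernel, we divide all points by $\sqrt\delta$ and take $\delta=1$. The other kernels in the theorem are those of \cite[Definition B.1]{HSW+22}, which goes back to \cite{ACSS20}. We spell out the quantifiers of that definition, scaling so that boxes have side $1$.

\begin{definition}[Fast-decaying kernel]
A kernel $\K(s,t)=f(\|s-t\|)\ge0$ is \emph{fast-decaying} if there is a constant $C\ge1$ such that, for all $0<\eta\le1/2$:
\begin{itemize}
\item \textbf{P1:} $f$ is non-increasing.
\item \textbf{P2:} $f(C\log(1/\eta))\le\eta$.
\item \textbf{P3:} For $y\in\R^d$ and $h\in[-\frac12,\frac12]^d$, the Taylor series $\sum_\alpha a_\alpha(y)h^\alpha$ of $h\mapsto f(\|y-h\|)$, truncated to $\|\alpha\|_\infty\le C\log(1/\eta)$, is within $\eta$ of $f(\|y-h\|)$.
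\end{itemize}
The kernel is given by $C$ and a unit-cost routine for the coefficients $a_\alpha(y)$.
\end{definition}

The series in \textbf{P3} is called the Hermite expansion in \cite{HSW+22} when $h$ is the offset of a source, and the Taylor expansion when $h$ is the offset of a target. The Gaussian satisfies \textbf{P1} and \textbf{P2} with $C=1$. We do not assume \textbf{P3} for it.

\subsection{Dynamic FGT}

\begin{theorem}[Dynamic low-rank FGT]\label{thm:main}
Let $\K$ be Gaussian or fast-decaying, and let $\eps>0$. Suppose that at every moment so far the sources present have spanned a space of dimension at most $w$, where $w\ge1$. Put $\tau=L^{O(w)}+O(dw^3)$. There is a deterministic data structure with the following worst-case bounds.
\begin{itemize}
\item \textsc{Init} preprocesses $N$ sources in time $N\tau$.
\item \textsc{KDE-Query}$(t)$, for any $t\in\R^d$, returns $\widetilde G$ with $|\widetilde G-G(t)|\le\eps$ in time $\tau$.
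\item \textsc{Insert}$(s,q_s)$ and \textsc{Delete}$(s)$ take time $\tau$, where $Q$ includes $|q_s|$.
\item \textsc{Query}$(q')$, for any $q'\in\R^N$, returns $u$ with $\|u-\K q'\|_\infty\le\eps$ in time $N\tau$, where $\K_{ij}=\K(s_i,s_j)$ and $Q=\|q'\|_1$.
\end{itemize}
Neither $w$, the subspace, nor a bound on $Q$ is needed in advance. The implied constants depend only on $C$.
\end{theorem}

A term linear in $d$ is unavoidable, since the input point must be read. The statements in \cite{HSW+22} suppress $d$. The update cost in the proof of their Theorem F.2 is $d\cdot L^{O(w)}$, and $\tau$ is within this bound.

\section{Algorithms}\label{sec:alg}

Lemma~\ref{lem:groups} places each source in a group $g$ with a fixed frame $U_g$, and so gives it a fixed box and offset. Let $\phi^g_k,\psi^g_k$ be the vectors that Lemma~\ref{lem:levels} provides for $U_g$.

For $k\ge0$, the table $T_k$ is a dictionary from pairs $(g,c)$ to vectors, with default value zero. The table $T_0$ is always open. For $k\ge1$ we maintain the rule
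\begin{equation}\label{eq:rule}
T_k\text{ is open}\iff Q>2^{k-1}\eps .
\end{equation}
A table is empty when it opens and is discarded when it closes. Each table stores its opening time. Each source stores its charge, group, box, offset and insertion time.

\begin{algorithm}[ht]
\caption{The data structure of Theorem~\ref{thm:main}. It starts with no sources and $Q=0$.}
\begin{algorithmic}[1]
\Procedure{Insert}{$s,q_s$}
\State $Q\gets Q+|q_s|$, and open tables according to \eqref{eq:rule}
\State Place $s$ in a group $g$, and compute its box $c$ and offset $h$
\For{each open $T_k$}
\State $T_k[g,c]\gets T_k[g,c]+q_s\,\phi^g_k(h)$
\EndFor
\EndProcedure
\Procedure{Delete}{$s$}
\For{each open $T_k$ that was opened before or during the insertion of $s$}
\State $T_k[g,c]\gets T_k[g,c]-q_s\,\phi^g_k(h)$
\EndFor
\State Remove $s$ from its group
\State $Q\gets Q-|q_s|$, and close tables according to \eqref{eq:rule}
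\EndProcedure
\Procedure{KDE-Query}{$t$}
\State $R\gets C(L+1)$, and call $(g,c)$ \emph{near} if $\|c-U_g^\top t\|_\infty\le R+\frac12$
\State \Return $\widetilde G=\sum_{\text{near }(g,c)}\ \sum_{\text{open }T_k}\langle T_k[g,c],\psi^g_k(c,t)\rangle$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\textsc{Init} inserts the sources one at a time. \textsc{Query}$(q')$ runs \textsc{Init} on a fresh copy with charges $q'$, and then calls \textsc{KDE-Query} at every source.

\section{Analysis}\label{sec:analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Correctness.} Let source $i$ have group $g_i$, box $c_i$ and offset $h_i$. Let $M_k$ be the set of current sources \emph{missing} from $T_k$. These are all sources if $T_k$ is closed, and otherwise those inserted before the operation that last opened it. Thus $M_0=\emptyset$. By construction, every open table satisfies
\[
T_k[g,c]=\sum_{i\notin M_k:\ (g_i,c_i)=(g,c)}q_i\,\phi^g_k(h_i).
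\]
For $k\ge1$, all sources in $M_k$ were present at the most recent moment at which $T_k$ was closed. So \eqref{eq:rule} gives
\begin{equation}\label{eq:missing}
\sum_{i\in M_k}|q_i|\le2^{k-1}\eps .
\end{equation}
Call source $i$ near if $(g_i,c_i)$ is near, and far otherwise. Expanding the near sources by Lemma~\ref{lem:levels},
\[
G(t)-\widetilde G=\sum_{i\text{ far}}q_i\,\K(s_i,t)+\sum_{k\ge1}\ \sum_{\text{near }i\in M_k}q_i\,\langle\phi^{g_i}_k(h_i),\psi^{g_i}_k(c_i,t)\rangle .
\]
A far source has $\|s_i-t\|\ge\|c_i+h_i-U_{g_i}^\top t\|_\infty>R$, so $\K(s_i,t)\le2^{-L-1}$ by \textbf{P1} and \textbf{P2}. With \eqref{eq:missing} and the bound of Lemma~\ref{lem:levels},
\[
|G(t)-\widetilde G|\le 2^{-L-1}Q+\sum_{k\ge1}2^{k-1}\eps\cdot4^{-k}\le\frac\eps2+\frac\eps2=\eps .
\]
This also proves \textsc{Query} correct, because $(\K q')_j$ is the value $G(s_j)$ for the charges $q'$.

\textbf{Running time.} By \eqref{eq:rule}, every open table has $k\le L+1$, so each vector $\phi_k^g$ or $\psi_k^g$ costs $L^{O(w)}$. An update spends $O(dw^3)$ on the groups, and opens, closes or changes one entry of at most $L+2$ tables. A KDE query projects $t$ onto at most $w+1$ frames in time $O(dw^2)$. It then reads at most $(w+1)(2R+2)^w=L^{O(w)}$ entries of each table. \textsc{Init} and \textsc{Query} consist of at most $2N$ such operations.
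\end{proof}

\section{Error Estimation}\label{sec:error}

\begin{lemma}[Levels]\label{lem:levels}
Let $\K$ be Gaussian or fast-decaying, and let $U$ be a frame with $r\le w$ columns. There are vector-valued functions $\phi_k,\psi_k$ such that, for all $c\in\Z^r$, $h\in[-\frac12,\frac12]^r$ and $t\in\R^d$,
\[
\K(U(c+h),t)=\sum_{k\ge0}\langle\phi_k(h),\psi_k(c,t)\rangle,\qquad
|\langle\phi_k(h),\psi_k(c,t)\rangle|\le4^{-k}\quad(k\ge1).
\]
Given $U^\top t$ and $\rho=\|t-UU^\top t\|$, both vectors of level $k$ can be computed in time $(k+2)^{O(w)}$.
\end{lemma}

\begin{proof}
Put $y=U^\top t-c$. By Pythagoras, $\|t-U(c+h)\|^2=\rho^2+\|y-h\|^2$.

\textbf{The Gaussian kernel.} The kernel equals $\sum_{n\ge0}b_n$, where, by the multinomial theorem,
\[
b_n:=e^{-\rho^2-\|y\|^2-\|h\|^2}\,\frac{(2\langle y,h\rangle)^n}{n!}
=\sum_{|\alpha|=n}\Big(e^{-\|h\|^2}h^\alpha\Big)\Big(e^{-\rho^2-\|y\|^2}\frac{(2y)^\alpha}{\alpha!}\Big).
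\]
Use $x^n/n!\le e^x$ with $x=8\|y\|\|h\|$, then $8ab\le a^2+16b^2$, then $\|h\|^2\le r/4$:
\begin{equation}\label{eq:key}
4^n|b_n|\le e^{-\|y\|^2-\|h\|^2+8\|y\|\|h\|}\le e^{15\|h\|^2}\le4^{3r}.
\end{equation}
Give level $0$ the indices with $|\alpha|\le3r$, and level $k\ge1$ those with $|\alpha|=3r+k$. Let $\phi_k$ and $\psi_k$ list the first and second bracketed factors over the indices of level $k$. For $k\ge1$ their inner product is $b_{3r+k}$, which \eqref{eq:key} bounds by $4^{-k}$. They have at most $\binom{4r+k}{r}\le(e(k+4))^r$ entries, each computable in time $O(w+k)$.

\textbf{Fast-decaying kernels.} Pad to $\hat h=(h,0,\dots,0)$ and $\hat y=(y,\rho,0,\dots,0)$ in $\R^d$. (If $r=d$, then $\rho=0$ and we take $\hat y=y$.) The kernel equals $f(\|\hat y-\hat h\|)$. Let $P_k$ be its truncation in \textbf{P3} for $\eta=4^{-k-2}$. Then $P_k$ converges to the kernel, and
\[
|P_k-P_{k-1}|\le4^{-k-2}+4^{-k-1}\le4^{-k}\qquad(k\ge1).
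\]
Only indices $\alpha$ supported on the first $r$ coordinates contribute. Let $\phi_k$ and $\psi_k$ list $\hat h^\alpha$ and $a_\alpha(\hat y)$ over those such indices that first appear in $P_k$. There are at most $(C(2k+4)+1)^r$ of them.
\end{proof}

\section{Low-Dimensional Subspaces}\label{sec:frames}

If the subspace is fixed and known, a single group suffices. The following lemma handles the general case.

\begin{lemma}[Groups]\label{lem:groups}
Suppose the current sources always span a space of dimension at most $w$. In time $O(dw^3)$ per update, we can keep them partitioned into at most $w+1$ groups. Each group $g$ has a frame $U_g$, with at most $w$ columns, whose column space contains its members. No source changes its group, and no group changes its frame.
\end{lemma}

\begin{proof}
Let $V_g$ be the span of the current members of $g$ and of all older groups. A new source $s$ joins the oldest group $g$ with $s\in V_g$. If there is none, $s$ starts a new group, whose frame is an orthonormal basis for the span of all current sources, including $s$. A group is discarded when it becomes empty.

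\textbf{Correctness.} \emph{No space $V_g$ ever grows.} Indeed, a source that joins $g$ already lies in $V_g$, hence in the space of every younger group, and it does not affect older groups. Deleting a source or starting a new group cannot enlarge an existing space either.

So $V_g$ stays inside its initial value, which is the column space of $U_g$. Moreover, each member of $g$ was outside the spaces of all older groups when it arrived, so it remains outside them. Since no group is empty, the spaces $V_g$ increase strictly from the oldest group to the youngest. Their dimensions lie in $\{0,\dots,w\}$, so there are at most $w+1$ groups.

\textbf{Running time.} Each group keeps the matrix $S_g=\sum_{s\in g}(U_g^\top s)(U_g^\top s)^\top$, at cost $O(dw)$ per update. Since $XX^\top$ and $X$ have the same column space for any real matrix $X$, the columns of $U_gS_g$ have the same span as the members of $g$. To insert $s$, run Gram--Schmidt on these columns, oldest group first, and finally on $s$. This gives an orthonormal basis of each $V_g$, against which we test $s$, and it gives the new frame if one is needed. There are $O(w^2)$ vectors, each formed and reduced in time $O(dw)$.
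\end{proof}

\end{document}
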